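\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\sech}{sech}

\title[The cost of intrinsic CBO in hyperbolic space]{The exponential cost of intrinsic consensus-based optimization in hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Kim and Park proved that, for small noise, the mean-field limit of intrinsic consensus-based optimization approaches a global minimizer exponentially fast. We determine how much of this survives for $N$ particles. We run their continuous-time system, with its cutoff, from the uniform law on a large ball of radius $R$ in $\HH^d$, at inverse temperature $\alpha\ge1$. The objective is the distance, or half the squared distance, to a point $x^*$ at distance $D$ from the center. For small noise and $\log N\le\min\{\alpha,dR\}$, the final error is
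\[
\Big(D-\frac{\log N}{d-1}\Big)_++O(\log R)
\]
with high probability. No constant choice of drift and noise removes the exponential cost: if $D\ge R/2$, and both $N$ and the normalized running time are at most $e^{cR}$, then with high probability no particle comes closer than $0.99D$ to $x^*$. Yet $O(R)$ function evaluations suffice to locate $x^*$ within distance $2$. For the same objectives on any Cartan--Hadamard manifold of pinched negative curvature, we also prove a speed limit for the progress of the swarm beyond its initial convex hull.
\end{abstract}

\maketitle

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM} minimizes a function with a swarm of particles. Each particle drifts toward the best members of the swarm and is perturbed by a noise proportional to that drift. Most of the convergence theory passes through the mean-field limit \cite{CCTT,FKR}. In Euclidean space, quantitative mean-field estimates then give guarantees for $N$ particles \cite{BRV,FKR,GHV}, with constants that can be very large. Small swarms are often seen to collapse before they reach the minimizer; see the discussion in \cite{FHKM}. This paper proves sharp lower bounds on the number of particles that the intrinsic model of Huang, Kim and Park \cite{HKP} needs in negative curvature.

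\medskip
\noindent\textbf{Intrinsic CBO.}
Let $M$ be a Cartan--Hadamard manifold with distance $d(\cdot,\cdot)$ and pole $o$, and let $\E:M\to\mathbb R$. For $x_1,\dots,x_N\in\overline B_R(o)$, put
\[
W_j:=\frac{e^{-\alpha\E(x_j)}}{\sum_le^{-\alpha\E(x_l)}},\qquad
u_i:=\sum_jW_j\log_{x_i}x_j,\qquad h_i:=h(d(o,x_i)).
\]
Here $h$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,R-\delta]$ and to $0$ on $[R,\infty)$. The particle system of \cite{HKP} is
\begin{equation}\label{cbo}
\dd x_i=\lambda u_i\,\dd t+\sigma h_i\|u_i\|\,\dd B_i^M,\qquad i=1,\dots,N,
\end{equation}
that is, the diffusion with generator
\[
\LL=\sum_i\Big(\lambda\langle u_i,\nabla_i\rangle+\frac{\sigma^2}2h_i^2\|u_i\|^2\Delta_i\Big).
\]
The drift in \cite{HKP} has a second cutoff. It equals $1$ on $\overline B_R(o)$, and the particles never leave this ball (Section \ref{sec:basic}).

The convergence result \cite[Theorem 4.1]{HKP} concerns the case $N=\infty$. For fixed dimension and curvature and large $R$, its noise condition has the form $\sigma^2R\lesssim\lambda$. If $\sigma^2R/\lambda$ is small and $\alpha$ is large enough, it shows that the mean squared distance to the minimizer falls to $O(1)$ by time $O(\lambda^{-1}\log R)$.

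\medskip
\noindent\textbf{Why count particles?}
The natural improvement of that theorem would be a version for a moderate number of particles, at least for convex objectives. In $\mathbb R^d$, the best of $N$ uniform points in the ball is typically within $O(RN^{-1/d})$ of the minimizer, so a fixed relative accuracy needs a number of particles independent of $R$. We show that in $\HH^d$ this number is exponential in $R$, already for $d=2$.

For general nonconvex objectives, an exponential bound follows by hiding a well in a ball of exponential volume. That argument says nothing about convex objectives. Negative curvature is known to slow down convex optimization, by the oracle lower bounds of Hamilton and Moitra \cite{HM}, Criscitiello and Boumal \cite{CB1,CB2}, Wu et al.\ \cite{Wu} and Criscitiello \cite{Cr}. Those bounds apply to broad classes of algorithms, and they grow at most linearly in $R$ at fixed relative accuracy. Our bounds are specific to \eqref{cbo}, and they are exponential. We know of no earlier lower bound for this system.

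\medskip
\noindent\textbf{Geometric difficulties.}
Without noise, the particles stay in their initial convex hull. Hyperbolic convex hulls are thin, a fact quantified by Benjamini and Eldan \cite{BE}, and this is our starting point. With noise, two difficulties arise.
\begin{enumerate}
\item \emph{Gains could accumulate.} A particle that leaves the hull can attract the swarm and give it a new starting point. Even for $\sigma^2\asymp\lambda/R$, the noise produces outward velocities of order $\lambda R$, as large as the drift. We use the fact that a particle can extend the hull toward the minimizer only near one point. A particle near that point is nearly the best one, so its noise is weak.
\item \emph{The noise could be increased.} Then the swarm need not contract at all. We show that strong noise keeps every particle near the boundary of the ball. The basic estimates for weak and strong noise both degenerate at $2\lambda=(d-1)\sigma^2R$. A correction term for near-ties between two particles makes the two ranges overlap.
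\end{enumerate}

\medskip
\noindent\textbf{Setting.}
We make the following assumptions throughout.

\smallskip
\noindent\textbf{(M)} \textit{$M$ is a Cartan--Hadamard manifold of dimension $d\ge2$ with sectional curvatures in $[-\kappa,-1]$. The hyperbolic space $\HH^d$ is the case $\kappa=1$.}

\smallskip
\noindent\textbf{(R)} \textit{$R\ge R_0(d,\kappa)$ is large, $0<\delta\le1$, and $x^*\in M$ satisfies $0<D:=d(o,x^*)<R$.}

\smallskip
\noindent\textbf{(E)} \textit{$\E=\varphi(d(\cdot,x^*))$, where $\varphi$ is Lipschitz and nondecreasing, and $\varphi(b)-\varphi(a)\ge b-a$ for $1\le a\le b\le2R$.}

\smallskip
\noindent\textbf{(P)} \textit{$N\ge2$, $\alpha\ge1$, $\lambda,\sigma\ge0$ and $\lambda+\sigma>0$. These parameters are constant in time.}

\smallskip
Assumption \textbf{(E)} includes $d(\cdot,x^*)$ and, on $\overline B_R(o)$, the strongly convex function $\frac12d(\cdot,x^*)^2$. Both are covered by the hypotheses of \cite{HKP}. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$. \emph{With high probability} (w.h.p.) means with probability at least $1-C/R$. Our error terms are
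\[
\Lambda:=1+\frac{\log N}\alpha,\qquad \Theta:=\Lambda\log\Big(2+\frac R\Lambda\Big).
\]
The quantity $\Theta$ increases with $\Lambda$, and $\Lambda+\log R\le C\Theta$. If $\alpha\ge\log N$, then $\Lambda\le2$ and $\Theta=O(\log R)$.

\medskip
\noindent\textbf{Contributions.}
Under these assumptions, we prove the following.
\begin{itemize}
\item \emph{A speed limit} (Theorem \ref{thm:speed}). From any initial configuration in the ball, w.h.p.\ the swarm improves on the distance from $x^*$ to its initial convex hull by at most $C\Lambda(1+(\lambda+\sigma^2\log(NR))t)$ up to time $t$.
\item \emph{The error for small noise} (Theorem \ref{thm:law}). On $\HH^d$, with uniform initial points, $\sigma^2R\le c\lambda$ and $N\le e^{dR}$, the final error is w.h.p.\ $(D-\frac{\log N}{d-1})_++O(\Theta)$. For $\alpha\ge\log N$, the critical number of particles is therefore $e^{(d-1)D}$, up to powers of $R$.
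\item \emph{A lower bound for every drift and noise} (Theorem \ref{thm:all}). On $\HH^d$, with uniform initial points and $N\le e^{cR}$, the error stays w.h.p.\ above $D-\frac{\log N}{d-1}-C\Theta$ until time $e^{cR}/(\lambda+\sigma^2)$. This holds even if $\lambda$, $\sigma$ and $\alpha\ge1$ are tuned to the objective.
\end{itemize}

Section \ref{sec:prelim} collects the geometric tools. Sections \ref{sec:speed}, \ref{sec:small} and \ref{sec:all} prove the three theorems in turn. Two comparison lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

We write $n:=d-1$, $|x|:=d(o,x)$, $r(x):=d(x,x^*)$ and $d_{ij}:=d(x_i,x_j)$. A subscript $i$ denotes evaluation at $x_i$. The direction of $x\ne o$ is $\omega(x):=\log_ox/|x|\in\mathbb S^n$, and $\omega^*:=\omega(x^*)$. For $\theta\le2$, a cap of chordal radius $\theta$ in $\mathbb S^n$ has normalized measure between $c\theta^n$ and $C\theta^n$. Finally, $k$ is the smallest even integer with $2^k\ge(NR)^4$. It satisfies
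\[
\max\{4,\Lambda\}\le k\le8\log(NR).
\]

\subsection{Comparison estimates}
Let $\gamma$ be a unit-speed geodesic with $\gamma(D)=x^*$. Unless stated otherwise, we take $\gamma(0)=o$. Let $\gamma(s(x))$ be the point of $\gamma$ nearest to $x$, and let $\varrho(x)$ be the distance from $x$ to that point. The function $s$ is $1$-Lipschitz, so $r\ge D-s$. The Gromov product is
\[
(y|z)_x:=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big)\ge0.
\]

\begin{lemma}\label{lem:geom}
For $x\in M$, $y,z\ne x$ and $a\in\mathbb R$,
\begin{gather}
\Big\|\frac{\log_xy}{d(x,y)}-\frac{\log_xz}{d(x,z)}\Big\|\le2e^{-(y|z)_x},\label{angle}\\
\varrho(x)+|s(x)-a|-2\le d(x,\gamma(a))\le\varrho(x)+|s(x)-a|.\label{fermi}
\end{gather}
If $\gamma(0)=o$ and $x\ne o$, then
\begin{equation}\label{shadow}
s(x)\le\log\big(6/\|\omega(x)-\omega^*\|\big).
\end{equation}
\end{lemma}

The next lemma uses the averaging device of Anderson and Schoen \cite{AS}.

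\begin{lemma}\label{lem:smooth}
There is a smooth function $\tilde s$ with $|\tilde s-s|\le1$ and $\|\nabla\tilde s\|+|\Delta\tilde s|\le Ce^{-\varrho}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We also use $f:=\log\cosh$, which satisfies $a-1\le f(a)\le a$ for $a\ge0$. For $p\in\HH^d$, the function $F=f(d(\cdot,p))$ is smooth and convex. Since $\Delta d(\cdot,p)=n\coth d(\cdot,p)$,
\begin{equation}\label{logcosh}
\|\nabla F\|=\tanh d(\cdot,p),\qquad \Delta F=n+\sech^2d(\cdot,p)=n+1-\|\nabla F\|^2.
\end{equation}

\subsection{Elementary estimates for the particle system}\label{sec:basic}
The coefficients of \eqref{cbo} are Lipschitz, and the system defines a strong Markov process; see \cite[Theorem 3.1]{HKP}. Suppose that $\max_i|x_i|>R$. Then a farthest particle feels no noise, and its velocity is a nonnegative combination of the vectors $\log_{x_i}x_j$. By convexity of $|\cdot|$, the maximum cannot increase. Hence $\overline B_R(o)$ is invariant, and $\|u_i\|\le2R$.

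We will use the exponential inequality for a continuous local martingale $Y$ with $Y_0=0$ \cite[Chapter IV]{RY}:
\begin{equation}\label{mart}
\PP\big(\sup_t|Y_t|\ge a,\ \langle Y\rangle_\infty\le b\big)\le2e^{-a^2/(2b)}.
\end{equation}

The following lemma says that a particle near the front of the swarm has a short drift vector, however far away the other particles are.

\begin{lemma}\label{lem:select}
For every configuration in $\overline B_R(o)$ and every $i$,
\begin{equation}\label{select}
\sum_jW_j(r_j-r_i)_+\le\Lambda.
\end{equation}
If $p=x^*$, or if $p=\gamma(a)$ with $\max_js_j\le a\le D$, then
\begin{equation}\label{front}
\sum_jW_j\,d(x_j,p)\le d(x_i,p)+3\Lambda,\qquad \|u_i\|\le2d(x_i,p)+3\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $l$ minimize $r_l$. By \textbf{(E)},
\[
r_j-r_l\le1+\E(x_j)-\E(x_l)\le1+\alpha^{-1}\log(1/W_j).
\]
The entropy of the weights is at most $\log N$, which gives \eqref{select}. If $s_j\le a\le D$, then \eqref{fermi} gives $r_j\ge d(x_j,p)+D-a-2$. Also $r_i\le d(x_i,p)+D-a$. Thus
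\[
d(x_j,p)-d(x_i,p)\le r_j-r_i+2,
\]
which is trivially true for $p=x^*$ as well. Averaging over $j$ gives the first inequality in \eqref{front}. The second follows from $d_{ij}\le d(x_i,p)+d(x_j,p)$.
\end{proof}

\section{A speed limit in pinched negative curvature}\label{sec:speed}

We first show that the swarm stays behind a barrier that moves along $\gamma$ at constant speed. Here $\gamma$ need not pass through $o$.

\begin{proposition}\label{prop:speed}
There is $C_1=C_1(d,\kappa)$ with the following property. Suppose that the initial points are deterministic and satisfy $\max_is_i(0)\le a_0$, where $a_0\ge D-2R$. Put
\[
v:=C_1\Lambda(\lambda+k\sigma^2),\qquad a(t):=a_0+3\Lambda+vt.
\]
With probability at least $1-1/R$, we have $\max_is_i(t)\le a(t)$ whenever $a(t)\le D$. In particular, $\min_ir_i(t)\ge D-a(t)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
We may assume that $a(t_D)=D$ for some $t_D\ge0$. Define
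\[
z_i:=1+\frac{\tilde s(x_i)-a_0-1-vt}\Lambda,\qquad \tau:=\inf\{t:\max_iz_i(t)=2\}.
\]
Then $z_i(0)\le1$. For $t\le\tau\wedge t_D$, all particles satisfy $s_j\le a(t)\le D$. So it is enough to bound $\PP(\tau\le t_D)$.

Let $t\le\tau\wedge t_D$ and suppose that $z_i>0$. Then $s_i>a(t)-4\Lambda$, and \eqref{front} with $p=\gamma(a(t))$ gives
\[
\|u_i\|\le2(\varrho_i+4\Lambda)+3\Lambda\le11\Lambda(1+\varrho_i).
\]
The exponential decay in Lemma \ref{lem:smooth} absorbs the powers of $1+\varrho_i$. Therefore
\[
(\partial_t+\LL)z_i\le-\frac v\Lambda+C\lambda+C\sigma^2\Lambda,\qquad
\frac{\dd\langle z_i\rangle}{\dd t}\le C\sigma^2.
\]
Recall that $\Lambda\le k$. For $C_1$ large, It\^o's formula yields
\[
(\partial_t+\LL)(z_i)_+^k\le\frac{kv}{2\Lambda}(z_i)_+^{k-2}(1-z_i)\le\frac{kv}{2\Lambda(k-1)}\le v.
\]
Sum over $i$ and stop at $\tau\wedge t_D$. Since $vt_D\le2R$, we obtain $2^k\,\PP(\tau\le t_D)\le N(1+2R)$. The claim follows from $2^k\ge(NR)^4$.
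\end{proof}

\begin{theorem}\label{thm:speed}
Assume \textbf{(M)}, \textbf{(R)}, \textbf{(E)} and \textbf{(P)}. Fix any initial points in $\overline B_R(o)$, and let $D_0$ be the distance from $x^*$ to their closed convex hull. Then w.h.p.
\begin{equation}\label{speed}
\min_id(x_i(t),x^*)\ge D_0-C\Lambda\Big(1+\big(\lambda+\sigma^2\log(NR)\big)t\Big)\qquad\text{for all }t\ge0.
\end{equation}
If the direction $\omega^*$ of $x^*$ is uniformly random and independent of the initial points, then \eqref{speed} also holds w.h.p.\ with $D-\frac{\log(NR)}{d-1}$ in place of $D_0$.
\end{theorem}

\begin{proof}
Suppose that $D_0>0$, and let $q$ be the point of the hull nearest to $x^*$. Choose $\gamma$ with $\gamma(D-D_0)=q$ and $\gamma(D)=x^*$. Every $y$ in the hull satisfies $\langle\log_qy,\log_qx^*\rangle\le0$. Hence the strictly convex function $a\mapsto d(y,\gamma(a))^2$ has nonnegative derivative at $D-D_0$, so $s(y)\le D-D_0$. Apply Proposition \ref{prop:speed} with $a_0=D-D_0$.

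For the second statement, take $\gamma(0)=o$. By a union bound, w.h.p.\ $\|\omega_i(0)-\omega^*\|\ge(NR)^{-1/n}$ for all $i$ with $x_i(0)\ne o$. By \eqref{shadow}, Proposition \ref{prop:speed} then applies with
\begin{equation}\label{a0}
a_0:=\frac{\log(NR)}n+3.
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}
Suppose that $\sigma^2R=O(\lambda)$, as in \cite[Theorem 4.1]{HKP}, and that $\log N\le\min\{\alpha,dR\}$. Then the speed in \eqref{speed} is $O(\lambda)$. In the time $O(\lambda^{-1}\log R)$ that the mean-field dynamics needs to cross the ball, the particles gain only $O(\log R)$ on their hull. If the direction of $x^*$ is unknown, an error $O(1)$ at that time requires $N\ge R^{-O(1)}e^{(d-1)D}$, whatever the initialization.
\end{remark}

\section{The error for small noise}\label{sec:small}

From now on $M=\HH^d$, $\gamma(0)=o$, and $a_0$ is given by \eqref{a0}. We show that the swarm freezes after a logarithmic time, and that by then it has done almost as well as its initial hull allows.

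\subsection{Freezing}
Contraction of pairwise distances is a standard tool for finite CBO systems; see, for example, \cite{HJK}. We apply it to moments of order $k$. Let $\DD(t):=\max_{i,j}d_{ij}(t)$. For $\lambda>0$, put
\[
t_1:=\frac2\lambda\log\Big(2+\frac{8R}\Lambda\Big),\qquad\text{so that}\quad \lambda\Lambda t_1\le6\Theta.
\]

\begin{lemma}\label{lem:freeze}
Suppose that the initial points are deterministic, that $\DD(0)\le b$ with $0<b\le2R$, and that
\begin{equation}\label{small}
4\sigma^2(k+n+4nb)\le\lambda.
\end{equation}
With probability at least $1-1/R$, we have $\DD(t)\le4be^{-\lambda t/2}$ for all $t\ge0$, and
\[
\DD(t)\le\Lambda,\qquad |r_i(t)-r_i(t_1)|\le5\Lambda\qquad\text{for all }i\text{ and all }t\ge t_1.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Contraction.}
For fixed $x_l$ and $W_l$, the field $x\mapsto\sum_lW_l\log_xx_l$ is minus the gradient of the $1$-strongly convex function $\frac12\sum_lW_l\,d(\cdot,x_l)^2$. Hence the drift contributes at most $-\lambda kd_{ij}^k$ to $\LL d_{ij}^k$. Moreover,
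\[
\Delta_id_{ij}^k=kd_{ij}^{k-2}(k-1+nd_{ij}\coth d_{ij})\le kd_{ij}^{k-2}(k+n+nd_{ij}).
\]
Let $\Phi:=\sum_{i<j}d_{ij}^k$. H\"older's inequality gives $\DD^2\sum_{i<j}d_{ij}^{k-2}\le N^{4/k}\Phi\le2\Phi$. Since $\|u_i\|\le\DD$, as long as $\DD\le4b$ we have
\[
\LL\Phi\le-k\big(\lambda-2\sigma^2(k+n+4nb)\big)\Phi\le-\tfrac12\lambda k\Phi.
\]
So $e^{\lambda kt/2}\Phi$ is a supermartingale until $\DD(t)$ first equals $4be^{-\lambda t/2}$. It starts below $N^2b^k$ and is at least $(4b)^k$ at that time. That time is therefore finite with probability at most $N^24^{-k}$.

\textbf{Step 2: The remaining displacement.}
Outside this event, for $t\ge t_1$,
\[
\|u_i\|\le\DD(t)\le\min\{4b,\ \Lambda e^{-\lambda(t-t_1)/2}\}.
\]
By \eqref{logcosh} and \eqref{small}, $|\LL f(r_i)|\le\frac54\lambda\|u_i\|$. The integral of this bound over $[t_1,\infty)$ is at most $3\Lambda$. On the same interval, the martingale part of $f(r_i)$ has quadratic variation at most $\sigma^2\Lambda^2/\lambda\le\Lambda^2/(4k)$. By \eqref{mart}, it changes by at most $\Lambda$, except with probability $2e^{-2k}$. Thus $|r_i(t)-r_i(t_1)|\le4\Lambda+1\le5\Lambda$. The total failure probability is at most $N^24^{-k}+2Ne^{-2k}\le1/R$.
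\end{proof}

\subsection{Persistence of a good pair}
Up to a constant, $(x_i|x_j)_{x^*}$ is the distance from $x^*$ to the segment joining $x_i$ and $x_j$. We show that it grows slowly, using the smooth version
\[
g:=f(r_i)+f(r_j)-f(d_{ij}),\qquad |g-2(x_i|x_j)_{x^*}|\le2.
\]

\begin{lemma}\label{lem:pair}
If $2\sigma^2R\le\lambda$ and $i\ne j$, then $\LL e^g\le28\lambda\Lambda e^g$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to bound the contribution of particle $i$ to $e^{-g}\LL e^g$ by $14\lambda\Lambda$. Put
\[
P:=\nabla_if(r_i),\qquad Q:=\nabla_if(d_{ij}),\qquad \mu:=\sum_lW_ld_{il}.
\]
By \eqref{select}, $\|u_i\|\le\mu\le\min\{2R,\,2r_i+\Lambda\}$. Consequently
\begin{equation}\label{mu}
\mu(1-\|P\|)\le\mu(1-\|P\|^2)=\mu\sech^2r_i\le2\Lambda.
\end{equation}
Let $x_i\ne x^*$ and $b_l:=(r_l-r_i)_+\le d_{il}$. By \eqref{angle},
\[
\|\log_{x_i}x_l+d_{il}\nabla r(x_i)\|\le2d_{il}e^{-(d_{il}-b_l)/2}\le2b_l+2.
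\]
Averaging over $l$ and using \eqref{select} and \eqref{mu}, we get $\|u_i+\mu P\|\le6\Lambda$. By continuity this also holds at $x_i=x^*$.

\smallskip
\noindent$\bullet$ (Drift): We have $2\langle P-Q,P\rangle\ge\|P-Q\|^2-(1-\|P\|^2)$ and $\|P-Q\|\le2$. Therefore
\[
\lambda\langle P-Q,u_i\rangle\le-\tfrac12\lambda\mu\|P-Q\|^2+13\lambda\Lambda.
\]

\noindent$\bullet$ (Diffusion): By \eqref{logcosh}, $\Delta_ig=\|Q\|^2-\|P\|^2\le1-\|P\|^2$. Also $\sigma^2\|u_i\|^2\le\lambda\mu$. Hence
\[
\tfrac12\sigma^2h_i^2\|u_i\|^2\big(\|P-Q\|^2+\Delta_ig\big)\le\tfrac12\lambda\mu\|P-Q\|^2+\lambda\Lambda.
\]
Adding the two estimates proves the lemma.
\end{proof}

\subsection{The two-sided estimate}

\begin{theorem}\label{thm:law}
Let $M=\HH^d$ and assume \textbf{(R)}, \textbf{(E)} and \textbf{(P)}. Let the initial points be independent and uniform in $B_R(o)$. There are $c,C>0$, depending only on $d$, such that the following holds. If $\sigma^2R\le c\lambda$ and $N\le e^{dR}$, then w.h.p.
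\[
\Big|\,d(x_i(t),x^*)-\Big(D-\frac{\log N}{d-1}\Big)_+\Big|\le C\Theta\qquad\text{for all }i\text{ and all }t\ge t_1.
\]
The lower bound on $d(x_i(t),x^*)$ holds for all $t\ge0$.
\end{theorem}

\begin{proof}
Since $k\le CR$, condition \eqref{small} holds with $b=2R$ when $c$ is small. So Lemma \ref{lem:freeze} applies, conditionally on the initial points.

\textbf{Step 1: Lower bound.}
The initial directions are uniform. As in the proof of Theorem \ref{thm:speed}, w.h.p.\ $\max_is_i(0)\le a_0$. We apply Proposition \ref{prop:speed} up to time $t_1$, noting that $v\le2C_1\lambda\Lambda$, and Lemma \ref{lem:freeze} afterwards. For all $t\ge0$, this gives
\[
r_i(t)\ge D-a(t_1)-5\Lambda\ge D-\frac{\log N}n-C\Theta.
\]
Together with $r_i\ge0$, this is the lower bound.

\textbf{Step 2: A good initial pair.}
At time $0$, let $j\ge2$ minimize $\|\omega_j-\omega^*\|$ among the indices $2,\dots,N$. Then $x_j$ is independent of $x_1$, and the radii are independent of the directions. Also $\PP(|x_j|\le R-a)\le e^{-na}$ for $a\ge0$. Hence w.h.p.
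\[
\|\omega_j-\omega^*\|\le(R/N)^{1/n},\qquad \|\omega_1-\omega_j\|\ge R^{-1/n},\qquad |x_j|\ge R-\log R.
\]
The hyperbolic law of cosines reads
\[
\cosh r_j=\cosh(|x_j|-D)+\tfrac12\sinh|x_j|\,\sinh D\,\|\omega_j-\omega^*\|^2.
\]
It gives
\[
e^{-2(x_j|x^*)_o}\le2e^{-2\min\{|x_j|,D\}}+\|\omega_j-\omega^*\|^2\le3R^2e^{-2\min\{D,\,(\log N)/n\}}.
\]
By \eqref{angle}, $(x_1|x_j)_o\le\log(2R)$. Therefore, at time $0$,
\[
(x_1|x_j)_{x^*}=D+(x_1|x_j)_o-(x_1|x^*)_o-(x_j|x^*)_o\le\Big(D-\frac{\log N}n\Big)_++C\log R.
\]

\textbf{Step 3: Upper bound.}
Apply Lemma \ref{lem:pair} to the pair $(1,j)$. By Gr\"onwall's and Markov's inequalities, w.h.p.
\[
g(t_1)\le g(0)+28\lambda\Lambda t_1+\log R.
\]
At time $t_1$ the diameter is at most $\Lambda$, so $r_i\le(x_1|x_j)_{x^*}+2\Lambda$ for every $i$. After $t_1$, each $r_i$ changes by at most $5\Lambda$. Combining these bounds with Step 2 completes the proof.
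\end{proof}

\section{A lower bound for every drift and noise}\label{sec:all}

In this section $M=\HH^d$, the initial points are independent and uniform in $B_R(o)$, and
\[
N\le e^{cR},\qquad T:=\frac{e^{cR}}{\lambda+\sigma^2}.
\]
We choose small constants $\zeta$, $\epsilon$ and $c$ in this order, depending only on $d$, and then $R_0$. Multiplying $\lambda$ and $\sigma^2$ by a common factor only changes the clock. The argument has three steps.

\smallskip
\noindent$\bullet$ Step A: Until some particle enters $\overline B_{\epsilon R}(o)$, the directions of the particles barely move (Lemma \ref{lem:dir}).

\smallskip
\noindent$\bullet$ Step B: For strong noise, no particle enters that ball before time $T$ (Proposition \ref{prop:strong}).

\smallskip
\noindent$\bullet$ Step C: For all other noise levels, the first particle to enter triggers the collapse of the whole swarm (Proposition \ref{prop:weak}).

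\subsection{Persistence of the directions}
Let $\tau_\epsilon$ be the first time at which $\min_i|x_i|\le\epsilon R$. Let $\tau_\omega$ be the first time at which one of the inequalities
\[
\|\omega_i-\omega^*\|>\tfrac12(NR)^{-1/n},\qquad \|\omega_i-\omega_j\|>\tfrac12(N^2R)^{-1/n}\quad(i\ne j)
\]
fails. By \eqref{angle} and \eqref{shadow}, up to time $\tau_\omega\wedge\tau_\epsilon$, if this time is positive, we have
\begin{equation}\label{sep}
s_i\le a_0,\qquad (x_i|x^*)_o\le\ell,\qquad (x_i|x_j)_o\le\ell\quad(i\ne j),\qquad\text{where }\ell:=3cR.
\end{equation}

\begin{lemma}\label{lem:dir}
If $c\le\epsilon/10$, then w.h.p.\ $\min_i|x_i(0)|\ge R-\ell$ and $\tau_\omega>\tau_\epsilon\wedge T$.
\end{lemma}

\begin{proof}
By union bounds, w.h.p.\ $\min_i|x_i(0)|\ge R-\log(NR)\ge R-\ell$, and the inequalities defining $\tau_\omega$ hold at time $0$ without the factors $\frac12$.

Each coordinate of $\omega$ has gradient bounded by $1/\sinh|x|$ and Laplacian bounded by $n/\sinh^2|x|$. Since $\|u_i\|\le2R$, It\^o's formula and Doob's inequality give
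\[
\mathbb E\sup_{t\le\tau_\epsilon\wedge T}\|\omega_i(t)-\omega_i(0)\|\le CR^2e^{(c-\epsilon)R}.
\]
So no direction moves by more than $e^{-\epsilon R/2}$, except with probability $CR^2e^{(2c-\epsilon/2)R}$. Finally, $e^{-\epsilon R/2}<\frac14(N^2R)^{-1}$ for large $R$.
\end{proof}

\subsection{Strong noise}
Here we prove that two particles cannot move inward together, and that a particle which moves inward alone comes to a halt.

\begin{proposition}\label{prop:strong}
There is $\zeta=\zeta(d)\in(0,\frac1{100}]$ such that, for $\epsilon\le\zeta/4$ and $c$ small enough, the following holds. If $2\lambda\le(1+\zeta)n\sigma^2R$, then w.h.p.
\[
|x_i(t)|>(1-\zeta)R\quad\text{and}\quad r_i(t)\ge D+R/2\qquad\text{for all }i\text{ and all }t\le T.
\]
\end{proposition}

\begin{proof}
Normalize $\sigma^2=2/n$, so that $\lambda\le(1+\zeta)R$ and $T\le ne^{cR}$. Put $L:=\zeta R$, and call $\xi_i:=R-|x_i|$ the depth of particle $i$. We take $c\le\zeta^2/100$, so that $\ell\le L/1000$. By Lemma \ref{lem:dir}, we may condition on initial points with $\max_i\xi_i\le\ell$ and $\tau_\omega>0$. Let
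\[
\tau:=T\wedge\tau_\omega\wedge\inf\{t:\max_i\xi_i(t)=L\}.
\]

\textbf{Step 1: Geometry up to time $\tau$.}
By \eqref{sep}, for $i\ne j$,
\begin{equation}\label{layer}
2R-3L\le d_{ij}\le2R,\qquad R+D-\xi_i-2\ell\le r_i\le R+D-\xi_i.
\end{equation}
In particular $r_i\ge D+R/2$ and $(x_j|x^*)_{x_i}\ge R/2$. By \eqref{angle}, the vector $\log_{x_i}x_j$ differs from $-d_{ij}\nabla r(x_i)$ by at most $4Re^{-R/2}$. Thus
\begin{equation}\label{UX}
U_i:=\|u_i\|/R\quad\text{and}\quad X_i:=2W_i-1\qquad\text{satisfy}\qquad |U_i-(1-X_i)|\le4\zeta.
\end{equation}

\textbf{Step 2: A Lyapunov function for pairs.}
Fix $i\ne j$. With $\eta:=1/(24n)$ and $\psi(a):=\sqrt{1+a^2}$, define
\[
G:=2(R+D)-r_i-r_j-\eta\,\psi(r_i-r_j).
\]
By \eqref{layer},
\begin{equation}\label{Gdepth}
|G-\xi_i-\xi_j|\le4\ell+\eta(1+L+2\ell)\le L/20.
\end{equation}
Below, $\psi'$ and $\psi''$ are evaluated at $r_i-r_j$. Put $\beta_i:=1+\eta\psi'$ and $\beta_j:=1-\eta\psi'$. For $l\in\{i,j\}$ we have $\|\nabla_lG\|=\beta_l$ and
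\begin{equation}\label{lapG}
\frac{\Delta_le^{\zeta G}}{\zeta e^{\zeta G}}=\zeta\beta_l^2-n\beta_l\coth r_l-\eta\psi''\le\zeta\beta_l^2-n\beta_l-\eta\psi''\le0.
\end{equation}
We claim that $\LL e^{\zeta G}\le0$ whenever $h_i=h_j=1$. Note that $X_i+X_j\le0$, so $U_i^2+U_j^2\ge1$ by \eqref{UX}. Using \eqref{UX} and \eqref{lapG}, we obtain, with absolute constants $C$,
\begin{align*}
\frac{\LL e^{\zeta G}}{\zeta R^2e^{\zeta G}}
&\le\sum_{l=i,j}\beta_l(U_l-U_l^2)-\frac{\eta\psi''}n(U_i^2+U_j^2)+C\zeta\\
&\le\sum_{l=i,j}\beta_l(X_l-X_l^2)-\frac{\eta\psi''}n+C\zeta\\
&\le\underbrace{\sum_{l=i,j}\Big(\eta|X_l|-\frac12X_l^2\Big)-\frac{\eta\psi''}n}_{=:\,\mathcal I}+C\zeta.
\end{align*}
Each term of the last sum is at most $\eta^2/2$.

\smallskip
\noindent$\bullet$ Case (i) (some $|X_l|\ge\frac12$): Here $\mathcal I\le\frac{\eta^2}2+\frac\eta2-\frac18\le-\eta^2$.

\smallskip
\noindent$\bullet$ Case (ii) (a near-tie): Otherwise $W_i,W_j\in(\frac14,\frac34)$. Since $r_i,r_j\ge1$ and $\alpha\ge1$, assumption \textbf{(E)} gives $|r_i-r_j|\le\log3<2$. Hence $\psi''\ge5^{-3/2}>\frac1{12}$, and $\mathcal I\le\eta^2-\frac\eta{12n}=-\eta^2$.

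\smallskip
We now fix $\zeta\le\frac1{100}$ with $C\zeta\le\eta^2$. This proves the claim.

\textbf{Step 3: No two particles are deep.}
If $G>1.1L$ at a time $t\le\tau$, then \eqref{Gdepth} gives $\xi_i,\xi_j>L/20\ge\delta$. In that case $h_i=h_j=1$ and $\LL e^{\zeta G}\le0$. If $G\le1.1L$, we drop the diffusion terms by \eqref{lapG} and get $\LL e^{\zeta G}\le CR^2e^{1.1\zeta L}$. Since $G(0)\le1.1L$, optional stopping gives
\[
\PP(G\text{ reaches }1.2L\text{ by time }\tau)\le(1+CR^2T)e^{-\zeta L/10}.
\]
Let $\tau'$ be the minimum of $\tau$ and the first time at which $G=1.2L$ for some pair. A union bound gives $\PP(\tau'<\tau)\le CR^2e^{(3c-\zeta^2/10)R}\le1/R$. Up to time $\tau'$, all pairs satisfy $\xi_i+\xi_j\le\frac54L$.

\textbf{Step 4: A single deep particle halts.}
Suppose that $t\le\tau'$ and $\xi_i\ge\frac34L$. Then every $j\ne i$ has $\xi_j\le L/2$, so $r_j-r_i\ge L/5$ by \eqref{layer}. By \textbf{(E)}, $W_j\le e^{-L/5}$, and so
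\[
\|u_i\|\le2RNe^{-L/5}\le e^{-L/6}.
\]
The $C^2$ function $\chi_i:=(4\xi_i/L-3)_+^3$ vanishes at time $0$ and satisfies $\LL\chi_i\le CRe^{-L/6}$ up to time $\tau'$. Hence
\[
\PP\big(\max_i\xi_i(\tau')=L\big)\le CNRTe^{-L/6}\le1/R.
\]
So w.h.p.\ no particle has reached depth $L$ by time $\tau$. Since $\tau<\tau_\epsilon$, Lemma \ref{lem:dir} shows that w.h.p.\ $\tau<\tau_\omega$ as well. Thus $\tau=T$, and Step 1 gives the conclusion.
\end{proof}

\subsection{Weak noise}

\begin{proposition}\label{prop:weak}
Let $\zeta$ be as above. There is $\epsilon=\epsilon(d)\le\zeta/4$ such that, for $c$ small enough, the following holds. Suppose that $2\lambda>(1+\zeta)n\sigma^2R$. Start \eqref{cbo} from deterministic points with $\max_is_i\le a_0$ and $|x_1|\le\epsilon R$. Then w.h.p.
\[
\min_ir_i(t)\ge D-\frac{\log N}n-C\Theta\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
Normalize $\lambda=1$, so that $\frac12n\sigma^2\le\frac1{(1+\zeta)R}$. Put $T_0:=20/\zeta$, and fix $\epsilon\le\zeta/4$ with
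\begin{equation}\label{eps}
2e^{-10}+\big(2+160\zeta^{-1}e^{10T_0}\big)\epsilon\le\tfrac1{300}.
\end{equation}
Let $v$ and $a(t)$ be as in Proposition \ref{prop:speed}. For $c$ small, we have $4\sigma^2(k+n)\le\frac12$, $v\le2C_1\Lambda$ and $\Lambda\le a(T_0)\le\epsilon R$. Set
\[
p:=\gamma(\min\{\epsilon R,D\}),\qquad F_i:=f(d(x_i,p)),\qquad m:=F_1+5\Lambda.
\]
On the event of Proposition \ref{prop:speed}, estimate \eqref{front} holds for this $p$ throughout $[0,T_0]$.

\textbf{Step 1: A differential inequality.}
Comparing with particle $1$ in \eqref{front}, we find $\sum_jW_j\,d(x_j,p)\le m-1$. Convexity and the triangle inequality then give
\[
\langle\nabla_iF_i,u_i\rangle\le m-F_i,\qquad \|u_i\|\le F_i+m.
\]
Since $\|u_i\|\le2R$ and $F_i\le(1+\epsilon)R$, we also have $\|u_i\|^2\le F_i^2+4Rm$. By \eqref{logcosh} and $a\sech a\le1$,
\begin{align*}
\LL F_i&\le m-F_i+\frac{F_i^2+4Rm}{(1+\zeta)R}\big(1+\sech^2d(x_i,p)\big)\\
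&\le-\Big(1-\frac{1+\epsilon}{1+\zeta}\Big)F_i+9m+\frac1R\le-\frac\zeta2F_i+10m.
\end{align*}

\textbf{Step 2: The swarm gathers.}
Let $Y_i$ be the martingale part of $F_i$. On $[0,T_0]$ its quadratic variation is at most $8RT_0$. By \eqref{mart}, all the $|Y_i|$ stay below $\epsilon R$ on this interval, except with probability $2Ne^{-\epsilon^2R/(16T_0)}$. This probability is at most $1/R$ when $c$ is small.

We have $m(0)\le7\epsilon R$. Step 1 with $i=1$ and Gr\"onwall's inequality give $m\le8e^{10T_0}\epsilon R$ on $[0,T_0]$. Inserting this bound in Step 1, we get for every $i$
\[
\frac{\dd}{\dd t}(F_i-Y_i)\le-\frac\zeta2(F_i-Y_i)+\Big(\frac\zeta2+80e^{10T_0}\Big)\epsilon R.
\]
Since $F_i(0)\le2R$, integration and \eqref{eps} yield $F_i(T_0)\le R/300$. Hence $\DD(T_0)\le R/100$.

\textbf{Step 3: The swarm freezes.}
With $b=R/100$, the left side of \eqref{small} is at most $\frac12+\frac{32}{100}<1$. By the Markov property, Lemma \ref{lem:freeze} applies from time $T_0$. We use Proposition \ref{prop:speed} up to time $T_0+t_1$ and that lemma afterwards. For all $t\ge0$,
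\[
r_i(t)\ge D-a(T_0+t_1)-5\Lambda\ge D-\frac{\log N}n-C\Theta.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

\begin{theorem}\label{thm:all}
Let $M=\HH^d$ and assume \textbf{(R)} and \textbf{(E)}. Let the initial points be independent and uniform in $B_R(o)$. There are $c,C>0$, depending only on $d$, such that for all parameters satisfying \textbf{(P)} with $N\le e^{cR}$, w.h.p.
\[
\min_id(x_i(t),x^*)\ge D-\frac{\log N}{d-1}-C\Theta\qquad\text{for all }t\le\frac{e^{cR}}{\lambda+\sigma^2}.
\]
\end{theorem}

\begin{proof}
If $2\lambda\le(1+\zeta)n\sigma^2R$, apply Proposition \ref{prop:strong}. Otherwise, Lemma \ref{lem:dir} and \eqref{sep} show that w.h.p.\ $s_i\le a_0$, and hence $r_i\ge D-a_0$, up to time $\tau_\epsilon\wedge T$. If $\tau_\epsilon\le T$, relabel the particles so that $|x_1(\tau_\epsilon)|\le\epsilon R$. By the strong Markov property, Proposition \ref{prop:weak} covers all later times.
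\end{proof}

\begin{corollary}
There is $c'=c'(d)>0$ with the following property. In the setting of Theorem \ref{thm:all}, let $D\ge R/2$ and $N\le e^{c'R}$. Then w.h.p.\ every particle stays at distance at least $0.99D$ from $x^*$ as long as $(\lambda+\sigma^2)t\le e^{c'R}$.
\end{corollary}

\begin{proof}
For large $R$ we have $\Lambda\le2c'R$, so $\Theta\le2c'R\log(2+\frac1{2c'})$. For $c'\le c$ small enough, this gives $\frac{\log N}n+C\Theta\le R/200\le D/100$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:law}, small noise attains the bound of Theorem \ref{thm:all} up to $O(\Theta)$ whenever that bound is positive. So the constant $1/(d-1)$ is optimal.

The obstruction lies in the dynamics, because the objectives themselves are easy. Start at $o$, evaluate $\E$ on a $\frac12$-net of the unit sphere around the current point, and move to the best point of the net. While $r\ge2$, each round lowers $r$ by at least $\frac12$. This method comes within distance $2$ of $x^*$ after $O(R)$ evaluations.
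\end{remark}

\begin{remark}
We have not optimized the constants, and the constant $c$ in Theorem \ref{thm:all} is very small. For $N>e^{cR}$, we determine the long-time error only in the range of Theorem \ref{thm:law}. Our results do not cover $\alpha<1$, time-dependent parameters, the system without cutoff, or the Euler--Maruyama scheme.
\end{remark}

\appendix
\section{Proofs of the comparison lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:geom}}
By \textbf{(M)}, $M$ is a CAT$(-1)$ space, so the angles of a geodesic triangle are at most those of its comparison triangle in $\HH^2$ \cite[Chapter II.1]{BH}. Let $\theta$ be the angle at $x$ between $y$ and $z$. Put $b_1:=d(x,y)$, $b_2:=d(x,z)$ and $q:=(y|z)_x$. The hyperbolic half-angle formula gives
\[
\sin^2\frac\theta2\le\frac{\sinh(b_1-q)\,\sinh(b_2-q)}{\sinh b_1\,\sinh b_2}\le e^{-2q}.
\]
The left side of \eqref{angle} equals $2\sin(\theta/2)$, which proves \eqref{angle}.

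The upper bound in \eqref{fermi} is the triangle inequality. The triangle with vertices $x$, $\gamma(s(x))$ and $\gamma(a)$ is degenerate or has a right angle at $\gamma(s(x))$. By comparison,
\[
e^{d(x,\gamma(a))}\ge\cosh d(x,\gamma(a))\ge\cosh\varrho(x)\,\cosh(s(x)-a)\ge\tfrac14e^{\varrho(x)+|s(x)-a|}.
\]
This gives the lower bound.

Estimate \eqref{shadow} is trivial if $s(x)\le0$. Otherwise \eqref{fermi} with $a=0$ gives
\[
(x|\gamma(s(x)))_o=\tfrac12\big(|x|+s(x)-\varrho(x)\big)\ge s(x)-1.
\]
By \eqref{angle}, $\|\omega(x)-\omega^*\|\le2e^{1-s(x)}\le6e^{-s(x)}$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
By the second Rauch comparison theorem \cite[Chapter 1]{CE}, the projection onto a geodesic in curvature at most $-1$ satisfies $\|\nabla s\|\le1/\cosh\varrho$. Hence
\[
|s(y)-s(x)|\le\min\{1,\ Ce^{-\varrho(x)}\}\qquad\text{for }y\in B_1(x).
\]
Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
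\[
K(x,y):=\frac{\chi(d(x,y))}{\int_M\chi(d(x,z))\,\dd z},\qquad \tilde s(x):=\int_MK(x,y)s(y)\,\dd y.
\]
Then $\tilde s$ is smooth and $|\tilde s-s|\le1$. By volume comparison, the denominator is at least $c$ and unit balls have volume at most $C$. By Laplacian comparison, $|\Delta_xd(x,y)|\le C$ for $\frac12\le d(x,y)\le1$. Therefore
\[
\int_M\big(\|\nabla_xK\|+|\Delta_xK|\big)\,\dd y\le C.
\]
Since $\int_MK(x,y)\,\dd y=1$ for all $x$, we have
\[
\nabla\tilde s(x)=\int_M\nabla_xK\,\big(s(y)-s(x)\big)\,\dd y,\qquad
\Delta\tilde s(x)=\int_M\Delta_xK\,\big(s(y)-s(x)\big)\,\dd y.
\]
Both are bounded by $Ce^{-\varrho(x)}$. \qed

\end{document}
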